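\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=165mm,textheight=230mm,centering]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\i}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dx}{\,\mathrm d^*\xi}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf Two-term asymptotics for the minimal eigenvalue of distributed-order Toeplitz matrices on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed-order fractional differential equations (FDEs) lead to Toeplitz structures whose symbol
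\[
F_n=c_0f_0+c_1h^hf_1+\cdots+c_{n-1}h^{(n-1)h}f_{n-1},\qquad h=\tfrac1n,
\]
changes with the mesh size, $f_j$ having a zero of order $2-jh$. In one dimension the minimal eigenvalue is known to be of order $h$, and the multidimensional case was left open. We study the matrices $\T_n$ indexed by the grid points of an arbitrary bounded convex domain in $\R^d$, $d\ge1$. We assume that the $c_j$ are samples of a positive $C^1$ function and that the $f_j$ are power symbols or centered-difference symbols, isotropic or of Riesz type. We prove that
\[
n\lambda_{\min}(\T_n)=\Lambda_1+\frac{\beta_n}{n}+o\Big(\frac1n\Big),
\]
where $\Lambda_1$ is the first eigenvalue of the continuous operator. The bounded coefficient $\beta_n$ is given by a formula involving the first eigenfunction and an explicit function of the boundary normal. It depends on $n$ only through the flat faces with rational normal. The same expansion holds at every fixed simple eigenvalue of the continuous operator, and the leading term of the condition number follows.
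\end{abstract}

\noindent\textbf{AMS SC:} 15B05; 15A18; 26A33; 35P15

\section{Introduction}

When a fractional differential equation (FDE) is discretized on a uniform grid, the outcome is a large dense matrix with Toeplitz structure. The behavior of Krylov and multigrid solvers depends on the two ends of its spectrum, and the lower end is the harder one to locate. In a distributed-order FDE the operator is an integral of fractional derivatives with respect to their order. If this integral is replaced by a quadrature rule with the same step $h=\frac1n$ as the spatial grid, then the symbol of the matrix varies with its size \cite{MSU,BGMS}.

The model case is the $n\times n$ Toeplitz matrix $T_n(\hat F_n)$ with $\hat F_n(\theta)=\sum_{j=0}^{n-1}h^{jh}|\theta|^{2-jh}$. The main theorem of Bogoya, Grudsky, Mazza, and Serra-Capizzano \cite[Th.~3.3]{BGMS} reads
\begin{equation}\label{eq:old}
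h\lambda_{\min}(T_n(\hat F_n))\le\lambda_{\min}(T_n(\theta^2))+\frac{h^3}{\pi}\sum_{j=0}^{n-1}\frac{jh}{jh+1}.
\end{equation}
Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio \cite{BGST} added a lower bound and obtained $2.2945\le n\lambda_{\min}(T_n(\hat F_n))\le12.9301$ for large $n$. Both papers list dimension $d\ge2$ as an open problem. In that setting the equations are often posed on a convex region that is not a box; see, e.g., \cite{FL}.

Here we treat every bounded convex domain $\Omega\subset\R^d$, $d\ge1$, with no smoothness assumption, and every position of the grid. The weights are samples of a positive $C^1$ function, and the symbols are the power and centered-difference symbols specified in Section~\ref{sec:pre}. For the resulting matrices $\T_n$ we prove
\begin{equation}\label{eq:intro}
n\lambda_{\min}(\T_n)=\Lambda_1+\frac1n\bigg\{A-\int_{\partial\Omega}\gamma(\nu)\dd m+\sum_\Phi\sigma_{\Phi,n}\,m(\Phi)\bigg\}+o\Big(\frac1n\Big).
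\end{equation}
The number $\Lambda_1$ is the first eigenvalue of the continuous operator on $\Omega$, and $A$ accounts for the quadrature in the order. The measure $m$ plays the role that $|\partial_\nu u|^2\dd S$ has for the Laplacian. The explicit function $\gamma$ of the normal $\nu$ says how far, in mesh units, the grid effectively moves the boundary. The sum runs over the flat faces with rational normal, and $\sigma_{\Phi,n}$ records the position of such a face between two grid planes. For a strictly convex domain with $d\ge2$ the sum is empty, so the staircase shape of the discrete boundary leaves no oscillation at this order. For $\Omega=(0,1)$ the formula replaces \eqref{eq:old} and the bounds of \cite{BGST} by an asymptotic equality.

For a fixed symbol, the leading term of the extreme eigenvalues goes back to Kac, Murdock, and Szeg\H o \cite{KMS}, Parter \cite{Pa}, and, in several variables, Widom \cite{Wi63}. Widom \cite{Wi58} also found the second term for a smooth symbol of one variable with a nondegenerate extremum. One-dimensional fractional symbols are studied in \cite{Ws}, and an error of order $\frac1n$ was observed numerically in \cite{ZRK}. Our $\gamma$ is a version of the Milne extrapolation length of random walks; see \cite{MMS}. Kennedy \cite{Ke} conjectured a first-order correction of a similar nature for exit distributions of planar lattice walks, and corrections that depend on the position of rational faces are familiar in homogenization \cite{MV}. We know of no earlier formula like \eqref{eq:intro} for $d\ge2$.

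Our proof borrows the translation method of Savar\'e \cite{Sa}, used for the fractional Laplacian in \cite{BN}, together with Wigner measures \cite{GMMP} and the Kato--Temple argument \cite{Ka}. The identity that characterizes $m$ is of Pohozaev type, as in \cite{RS}. The point of the combination is that it finds the high-frequency profile of the eigenfunction without a pointwise expansion at the boundary.

Section~\ref{sec:pre} fixes the setting and recalls the tools. Section~\ref{sec:main} contains a reduction theorem, four lemmas, and the main result. Section~\ref{sec:num} works out the cube and the ball and compares the result with published data. Section~\ref{sec:end} collects conclusions and open questions.

\section{Some preliminaries}\label{sec:pre}

\paragraph{The matrices.}
Throughout, $\Omega\subset\R^d$ is nonempty, bounded, open, and convex, and $c\in C^1([1,2])$ is positive. We fix one of the two options in each of the following definitions:
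\[
\omega_\alpha(\xi):=|\xi|^\alpha\ \text{ or }\ \sum_{i=1}^d|\xi_i|^\alpha,\qquad\qquad
s(\theta):=\theta\ \text{ or }\ \Big(2\sin\frac{\theta_i}2\Big)_{i=1}^d.
\]
With $\alpha_j:=2-jh$, we define on $[-\pi,\pi]^d$, and extend periodically,
\[
F_n(\theta):=\sum_{j=0}^{n-1}c(\alpha_j)h^{jh}\omega_{\alpha_j}(s(\theta)),\qquad \phi(\theta):=|s(\theta)|^2.
\]
The grid is $\mathcal G_n:=h(\Z^d+\tau_n)$ with arbitrary $\tau_n\in[0,1)^d$. If $\mathfrak a_q$ denotes the $q$-th Fourier coefficient, then
\[
\T_n:=\big[\mathfrak a_{n(y-y')}(F_n)\big]_{y,y'\in\mathcal G_n\cap\Omega}.
\]
Its eigenvalues are $\lambda_1(\T_n)\le\lambda_2(\T_n)\le\cdots$. The choice $\Omega=(0,1)$, $\tau_n=\frac12$, $c=1$, $s(\theta)=\theta$ gives $T_n(\hat F_n)$.

We write $\hat v(\xi):=\int v(y)\e^{\i y\cdot\xi}\dd y$, $\mathrm d^*\xi:=(2\pi)^{-d}\mathrm d\xi$, and $\langle\xi\rangle:=1+|\xi|$. The Fourier multiplier with symbol $B$ is $B(D)$, and $S_zv:=v(\cdot-z)$. The variables $\theta$ and $\xi$ are always related by $\theta=h\xi$. Constants $C$ do not depend on $n$. Put
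\[
\psi:=\int_1^2c(\alpha)\omega_\alpha\dd\alpha,\qquad \psi_n:=h\sum_{j=0}^{n-1}c(\alpha_j)\omega_{\alpha_j},\qquad p:=1+\psi,\qquad P(\xi):=1+nF_n(h\xi),
\]
so that $P=1+\psi_n(ns(\theta))$ on $I:=[-\pi n,\pi n]^d$. Let $p_*(r):=1+\int_1^2r^\alpha\dd\alpha$ and $[\theta]:=\dist(\theta,2\pi\Z^d)$.

\begin{description}
\item[(P1)] We have $p\asymp p_*(|\xi|)$, $P\asymp p_*(n[\theta])$, $\langle\xi\rangle\le Cp$, $|\nabla p|\le Cp/\langle\xi\rangle$, and $p_*(tr)\le\max(1,t^2)p_*(r)$. Hence $P\le Cp$ and $p\le C(|\theta|/[\theta])^2P$.
\item[(P2)] We have $|\psi_n-\psi|\le Chp\min\{|\xi|,\log(2+|\xi|)\}$ on $\R^d$ and $|P-1-\psi_n|\le C|\theta|^2p$ on $I$. Moreover $n(\psi_n-\psi)\to\dot\psi:=\frac12(c(2)\omega_2-c(1)\omega_1)$ pointwise.
\item[(P3)] With $\Pi_n:=c(2)n^2/\log n$, we have $p(n\theta)/\Pi_n\to|\theta|^2$ locally uniformly and $P(n\theta)/\Pi_n\to\phi(\theta)$ uniformly.
\end{description}
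These facts follow from homogeneity, from the error formula for the rectangle rule, and from the concentration of $c(\alpha)n^\alpha\dd\alpha$ at $\alpha=2$.

For a grid function we set $\|x\|^2:=h^d\sum|x(y)|^2$ and $\hat x(\xi):=h^d\sum x(y)\e^{\i y\cdot\xi}$, so that $\|x\|^2=\int_I|\hat x|^2\dx$. On grid functions vanishing outside $\Omega$, the quadratic form of $\mathrm{Id}+n\T_n$ is $\int_IP|\hat x|^2\dx$. If $x$ is the restriction to $\mathcal G_n$ of a function $v$ with all derivatives in $L^2$, Poisson summation gives $\hat x(\xi)=\sum_q\e^{-2\pi\i q\cdot\tau_n}\hat v(\xi+2\pi nq)$. Thus, for bounded $2\pi n\Z^d$-periodic $B$,
\begin{equation}\label{eq:poisson}
\int_IB|\hat x|^2\dx=\sum_{q\in\Z^d}\e^{2\pi\i q\cdot\tau_n}\int_{\R^d}B(\xi)\hat v(\xi)\overline{\hat v(\xi+2\pi nq)}\dx.
\end{equation}

\paragraph{The continuous operator.}
Let $\|v\|_p^2:=\int p|\hat v|^2\dx$, and let $H_\Omega$ consist of the functions with $\|v\|_p<\infty$ that vanish a.e.\ outside $\Omega$. By dilation and mollification, $C_c^\infty(\Omega)$ is dense in $H_\Omega$. The form $\int\psi|\hat v|^2\dx$ on $H_\Omega$ has discrete spectrum $0<\Lambda_1\le\Lambda_2\le\cdots$. It is the Dirichlet form of the symmetric L\'evy process with exponent $\psi$, killed on leaving $\Omega$. This process can jump along every segment of $\Omega$ parallel to an axis, or in all directions in the isotropic case. Hence the form is irreducible and $\Lambda_1$ is simple.

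\paragraph{The boundary.}
For $y\in\overline\Omega$ let $C_y$ be the open convex cone of those $z$ for which $y+tz\in\Omega$ for some $t>0$. For $y\notin\overline\Omega$ let $C_y:=\R^d$. A compact set $\Sigma$ \emph{points inward} on an open set $U$ if there is $t_0>0$ such that $y+t\Sigma\subset\Omega$ for all $y\in U\cap\overline\Omega$ and $0<t\le t_0$. By convexity, every compact subset of $C_y$ points inward on some neighborhood of $y$.

Let $\mathcal H$ be the surface measure on $\partial\Omega$, which is counting measure if $d=1$. Almost every $y\in\partial\Omega$ is \emph{regular}, that is, it has a unique inner unit normal $\nu=\nu(y)$. Then $C_y=\{z\cdot\nu>0\}$, and $\nu$ is continuous on the set of regular points.

A \emph{rational facet} is a face $\Phi$ of dimension $d-1$ with inner normal $\nu_\Phi=q_\Phi/|q_\Phi|$, where $q_\Phi\in\Z^d$ is primitive. There are at most countably many. The grid lies on hyperplanes parallel to $\Phi$ with spacing $h/|q_\Phi|$. We define $\sigma_{\Phi,n}$ by requiring that the first of them lying strictly on the inner side of $\Phi$ be at distance
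\[
h\Big(\sigma_{\Phi,n}+\frac1{2|q_\Phi|}\Big)
\]
from $\Phi$. Thus $|\sigma_{\Phi,n}|\le1/(2|q_\Phi|)$. Finally, for $|\nu|=1$ we set
\begin{equation}\label{eq:gamma}
\gamma(\nu):=-\frac1{2\pi}\int_\R\log W(t\nu)\,\frac{\mathrm dt}{t^2},\qquad W(\theta):=\frac{\phi(\theta)}{|\theta|^2}.
\end{equation}
Here $0\le W\le1$, $W=1+O(|\theta|^2)$, and $\phi(\theta)\ge C^{-1}\dist(\theta_i,2\pi\Z)^2$ for every $i$. Taking $t\nu_i$ as the variable, with $\nu_i\ne0$, we see by dominated convergence that $\gamma$ is finite and continuous.

\paragraph{Three known tools.}
\begin{description}
\item[Wigner measures \cite{GMMP}.] Let $U_n,U_n'$ be bounded in $L^2(\R^d)$. Along a subsequence there is a finite complex measure $\mu[U,U']$ on $\R^d\times\R^d$ such that
\[
\langle b(hD)(\chi U_n),\chi'U_n'\rangle\to\int\chi(y)\chi'(y)b(\theta)\dd\mu[U,U']
\]
for all real $\chi,\chi'\in C_c^\infty$ and all $b\in C_c$. The $2\times2$ matrix of measures formed from $U$ and $U'$ is nonnegative. In particular $|\mu[U,U']|(Y)^2\le\mu[U,U](Y)\,\mu[U',U'](Y)$ for Borel sets $Y$.
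\item[Outer functions \cite{Ga}.] In the upper half-plane, products and quotients of outer functions are outer. A function of the Smirnov class with boundary values in $L^2$ or $L^\infty$ belongs to the Hardy space $H^2$ or $H^\infty$, respectively. If $g$ is bounded and outer, then $gH^2$ is dense in $H^2$.
\item[The Baxter--Donsker formula \cite{BD}.] Let $Y$ be a real symmetric L\'evy process with exponent $\Psi$, started at $0$, and let $\mathbf e$ be an independent exponential time of mean one. For $r>0$,
\[
\mathbb E\exp\Big(-r\sup_{t\le\mathbf e}Y_t\Big)=\exp\Big(-\frac1\pi\int_0^\infty\frac{\log(1+\Psi(rt))}{1+t^2}\dd t\Big).
\]
\end{description}

\section{Analysis of the problem}\label{sec:main}

We first identify the leading term and reduce the second one to the construction of good trial vectors.

\begin{theorem}\label{th:red}
For every fixed $\ell$ we have $n\lambda_\ell(\T_n)\to\Lambda_\ell$. If $\Lambda_\ell$ is simple and $M:=1+\Lambda_\ell$, then there is a constant $C_0$ with the following property. Let $x_n$ be grid functions vanishing outside $\Omega$, with $\|x_n\|\to1$. Let $e_n$ be grid functions equal to $(P(D)-M)x_n$ on $\mathcal G_n\cap\Omega$, with $\varepsilon_n^2:=\int_I|\hat e_n|^2P^{-1}\dx\to0$. Then, for large $n$,
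\[
n\lambda_\ell(\T_n)-\Lambda_\ell=(1+o(1))\bigg\{\int_I(P-M)|\hat x_n|^2\dx+r_n\bigg\},\qquad |r_n|\le C_0\varepsilon_n^2.
\]
\end{theorem}

\begin{proof}
Let $M_{j,n}:=1+n\lambda_j(\T_n)$. If $x$ is the restriction of a fixed $v\in C_c^\infty(\Omega)$, then \eqref{eq:poisson}, (P1), and (P2) give $\|x\|\to\|v\|$ and $\int_IP|\hat x|^2\dx\to\|v\|_p^2$. By the min--max principle, $\limsup M_{\ell,n}\le1+\Lambda_\ell$.

Conversely, let $x$ be any of the first $\ell$ orthonormal eigenvectors. Since $h^d\sum|x(y)|\le C$ and $\Omega$ is bounded, the functions $\hat x$ are uniformly bounded and equicontinuous. By (P1), $\int_{I\cap\{|\xi|>L\}}|\hat x|^2\dx\le C/L$. So every subsequence has a further one along which $1_I\hat x\to\hat v$, locally uniformly and in $L^2$. The function $v$ is the distributional limit of $h^d\sum x(y)\delta_y$, hence is supported in $\overline\Omega$. The $\ell$ limits are orthonormal. Fatou's lemma on their span and the min--max principle give $1+\Lambda_\ell\le\liminf M_{\ell,n}$.

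For the second claim, let $w_j$ be the coordinates of $x_n$ in an orthonormal eigenbasis. For $x'$ vanishing outside $\Omega$ we have
\[
|\langle(P(D)-M)x_n,x'\rangle|=|\langle e_n,x'\rangle|\le\varepsilon_n\Big(\int_IP|\hat x'|^2\dx\Big)^{1/2}.
\]
Therefore $\sum_j(M_{j,n}-M)^2|w_j|^2/M_{j,n}\le\varepsilon_n^2$. By the first claim and simplicity, $|M_{j,n}-M|\ge M_{j,n}/C_0$ for all $j\ne\ell$ and large $n$. It follows that $\sum_{j\ne\ell}|M_{j,n}-M||w_j|^2\le C_0\varepsilon_n^2$ and $|w_\ell|\to1$. Since $\int_I(P-M)|\hat x_n|^2\dx=\sum_j(M_{j,n}-M)|w_j|^2$, the proof is complete.
\end{proof}

From now on $\Lambda_\ell$ is simple, $u$ is a corresponding real eigenfunction with $\|u\|=1$, and
\[
\varrho:=(p(D)-M)u.
\]
Thus $\langle\varrho,v\rangle=0$ for all $v\in H_\Omega$. Let $\mathcal X$ be the class of real smooth functions that are constant outside a bounded set. For $\chi\in\mathcal X$ put $G_\chi:=\psi(D)(\chi u)-\chi\psi(D)u$, so that
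\begin{equation}\label{eq:loc}
(p(D)-M)(\chi u)=\chi\varrho+G_\chi.
\end{equation}
The trial vectors will be local averages of $u$. To evaluate them we need four lemmas.

\begin{lemma}\label{lm:reg}
For $\chi\in\mathcal X$, $L>0$, and a.e.\ $y\in\Omega$,
\begin{gather}
\int\frac{\langle\xi\rangle^2}{p}\big(|\hat G_\chi|^2+|\widehat{\chi u}|^2\big)\dx<\infty,\label{eq:comm}\\
\int_{|\xi|>L}p\,|\widehat{\chi u}|^2\dx\le\frac CL,\label{eq:tail}\\
|u(y)|^2\le C\big/p_*\big(1/\dist(y,\partial\Omega)\big).\label{eq:decay}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $\chi\in C_c^\infty$. By (P1), a weight of the form $p^a\langle\xi\rangle^b$ changes by at most a factor $C\langle\xi-\eta\rangle^C$ between $\xi$ and $\eta$. In particular $\|\chi v\|_p\le C\|v\|_p$. The transform of $B(D)(\chi u)-\chi B(D)u$ is
\[
\int(B(\xi)-B(\eta))\hat\chi(\xi-\eta)\hat u(\eta)\,\mathrm d^*\eta.
\]
By the mean value theorem and Young's inequality, if $|\nabla B|\le w\sqrt p$ for such a weight $w$, then this transform divided by $w$ has $L^2$ norm at most $C\|u\|_p$. Taking $B=p$ and using $\langle\xi\rangle^2/p\le Cp$ gives \eqref{eq:comm}.

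For \eqref{eq:tail}, a partition of unity lets us assume that a basis $z_1,\dots,z_d$ of $\R^d$ points inward near $\supp\chi$. Let $v:=\chi u$. For small $t>0$ both $v$ and $S_{tz_i}v$ belong to $H_\Omega$, so $\chi\varrho$ annihilates them. By \eqref{eq:loc} and \eqref{eq:comm},
\[
\int p\,(1-\cos(tz_i\cdot\xi))|\hat v|^2\dx=\langle Mv+G_\chi,v-S_{tz_i}v\rangle\le Ct.
\]
Sum over $i$ and average over $0<t<1/L$. The averaged trigonometric factor is bounded below on $|\xi|>L$. This proves \eqref{eq:tail} for large $L$, and small $L$ is trivial.

Finally, $|u|\le\e^{\Lambda_\ell}\e^{-\psi(D)}|u|$, so $u$ is bounded. The resolvent equation then gives $|u(y)|\le M\|u\|_\infty\,\mathbb P^y(\text{no exit from $\Omega$ before }\mathbf e)$. The domain lies in a half-space whose boundary is at distance $\delta:=\dist(y,\partial\Omega)$ from $y$. Let $Y$ be the displacement of the process along the outer normal of this half-space. The probability is at most
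\[
\mathbb P\Big(\sup_{t\le\mathbf e}Y_t\le\delta\Big)\le\e\,\mathbb E\exp\Big(-\delta^{-1}\sup_{t\le\mathbf e}Y_t\Big).
\]
By (P1), the exponent of $Y$ satisfies $1+\Psi(rt)\ge C^{-1}\min(1,t^2)p_*(r)$. The Baxter--Donsker formula now gives \eqref{eq:decay}.
\end{proof}

Let $\zeta(\theta):=\min(1,|\theta|)$ and define $V_\chi$ by $\hat V_\chi:=h^{-1/2}\zeta(h\xi)\sqrt p\,\widehat{\chi u}$. By \eqref{eq:tail}, $V_\chi$ is bounded in $L^2$, and the integral of $|\hat V_\chi|^2$ over $\{|\theta|<r\}\cup\{|\theta|>1/r\}$ is at most $Cr$. The commutator estimate above, with $B=\zeta(h\xi)\sqrt p$ and $w=Ch$, gives $\|V_\chi-\chi V_1\|\le Ch^{1/2}$.

Pass to a subsequence along which $\tau_n\to\tau$ and all the measures $\mu_q:=\mu[V_1,\e^{2\pi\i nq\cdot y}V_1]$, $q\in\Z^d$, exist. The preceding bounds show that $\mu_0$ is carried by $\overline\Omega\times(\R^d\setminus\{0\})$ and that
\begin{equation}\label{eq:wig}
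\int b_n(h\xi)\hat V_\chi(\xi)\overline{\hat V_{\chi'}(\xi+2\pi nq)}\dx\to\int\chi(y)\chi'(y)b(\theta)\dd\mu_q,\qquad\chi,\chi'\in\mathcal X.
\end{equation}
This holds whenever the $b_n$ are uniformly bounded and converge, locally uniformly outside $\{0,-2\pi q\}$, to a continuous function $b$.

\begin{lemma}\label{lm:m}
There is a unique finite nonnegative measure $m\ll\mathcal H$ on $\partial\Omega$ such that
\begin{equation}\label{eq:poh}
\int_{\partial\Omega}\chi\,\nu\dd m=\langle G_\chi,\nabla u\rangle\qquad\text{for all }\chi\in\mathcal X.
\end{equation}
For every bounded Borel function $b$,
\begin{equation}\label{eq:mu}
\int b\dd\mu_0=\int_{\partial\Omega}\frac1{2\pi}\int_\R b(y,t\nu(y))\,\zeta(t\nu(y))^2\,\frac{\mathrm dt}{t^2}\dd m(y).
\end{equation}
For $q\ne0$, the $y$-marginal of $|\mu_q|$ is at most $m$, and it is carried by the rational facets orthogonal to $q$.
\end{lemma}

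\begin{proof}
Write $\mu_0=\bar\mu(\mathrm dy)\mu^y(\mathrm d\theta)$, where the $\mu^y$ are probability measures on $\R^d\setminus\{0\}$. They are even because $V_1$ is real.

\emph{Absolute continuity.} Let $k:=|\theta|^2\hat K$, where $K$ is smooth and supported in the unit ball and $\hat K>0$. For $0\le\chi\le1$, \eqref{eq:wig} gives
\[
n\langle\chi u,k(hD)\varrho\rangle\to\int\chi k\zeta^{-2}\dd\mu_0.
\]
The function $k(hD)\varrho$ vanishes at the points of $\Omega$ whose distance from $\partial\Omega$ exceeds $h$. By (P1) and \eqref{eq:tail}, its squared norm is at most $Chp_*(n)$. In the remaining layer of $\Omega$ we have $|u|^2\le C/p_*(n)$ by \eqref{eq:decay}. Let $U$ be any open neighborhood of $\supp\chi$. Since $\partial\Omega$ is Lipschitz, for small $h$ the layer meets $\supp\chi$ in a set of volume at most $Ch\mathcal H(U\cap\partial\Omega)$. The Cauchy--Schwarz inequality yields
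\[
\int\chi k\zeta^{-2}\dd\mu_0\le C\,\mathcal H(U\cap\partial\Omega)^{1/2},
\]
with $C$ independent of $\chi$ and $U$. Since $k>0$ outside the origin, $\bar\mu$ is carried by $\partial\Omega$ and $\bar\mu\ll\mathcal H$.

\emph{The profile in frequency.} Let $z$ point inward near $\supp\chi$. For small $h$ the functions $S_{hz}(\chi u)$ and $\chi S_{hz}u$ belong to $H_\Omega$. Hence, by \eqref{eq:loc},
\begin{align*}
\langle(p(D)-M)(\chi u),(2-S_{hz}-S_{-hz})u\rangle
&=\langle\chi\varrho+G_\chi,u-S_{hz}u\rangle+\langle\chi u-S_{hz}(\chi u),\varrho\rangle\\
&=\langle G_\chi,u-S_{hz}u\rangle.
\end{align*}
Divide by $h$, and use \eqref{eq:wig} on the left and \eqref{eq:comm} on the right. We get
\begin{equation}\label{eq:N}
\int\chi(y)N_y(z)\dd\bar\mu(y)=\langle G_\chi,z\cdot\nabla u\rangle,\qquad N_y(z):=2\int\frac{1-\cos(z\cdot\theta)}{\zeta(\theta)^2}\dd\mu^y(\theta).
\end{equation}
By a partition of unity, this holds for all $\chi\in C_c^\infty$ supported in the open set $\{y:z\in C_y\}$.

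The right side of \eqref{eq:N} is linear in $z$. Using vectors with rational coordinates and the continuity of $N_y$, we conclude that $N_y$ is additive on $\overline{C_y}=\{z\cdot\nu\ge0\}$ for $\bar\mu$-a.e.\ $y$. Being also even, $N_y$ vanishes on $\nu^\perp$, and so it is a multiple of
\begin{equation}\label{eq:abs}
|z\cdot\nu|=\frac1\pi\int_\R(1-\cos(tz\cdot\nu))\frac{\mathrm dt}{t^2}.
\end{equation}
By uniqueness in the L\'evy--Khintchine formula, $\zeta^{-2}\mu^y$ is the same multiple of the measure $\mathrm dt/(2\pi t^2)$ on the line $\theta=t\nu$. Since $\mu^y$ has mass one, the multiple is $\frac\pi2$. Thus \eqref{eq:mu} holds with $m:=\frac\pi2\bar\mu$.

Now \eqref{eq:N}, applied to a basis of inward vectors and a partition of unity, gives \eqref{eq:poh}. That identity determines $m$ as the total variation of $\nu\dd m$. In particular, $m$ does not depend on the subsequence.

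\emph{The measures $\mu_q$.} The Wigner measure of $\e^{2\pi\i nq\cdot y}V_1$ is the translate of $\mu_0$ by $-2\pi q$ in $\theta$. So the $y$-marginal of $|\mu_q|$ is at most $\bar\mu\le m$. Moreover, $\mu_q$ is carried by the points $(y,\theta)$ for which both $\theta$ and $\theta+2\pi q$ are parallel to $\nu(y)$. Such a $y$ lies in one of the two faces orthogonal to $q$, and a face that is not a facet is $\mathcal H$-null.
\end{proof}

We can now define the trial vectors. Let $\mathcal K$ be the set of transforms $k=\hat K$ of real $K\in C_c^\infty(\R^d)$ such that $k(0)=1$ and both $k$ and $\nabla k$ vanish on $2\pi\Z^d\setminus\{0\}$. This set is convex and stable under multiplication by $\e^{\i z\cdot\theta}$. For every $N$,
\begin{equation}\label{eq:k}
|k(\theta)|\le C_N[\theta]^2\langle\theta\rangle^{-N},\qquad\theta\notin[-\pi,\pi]^d.
\end{equation}
With $z(k):=\int zK(z)\dd z$, put
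\[
\mathcal E_\nu(k):=z(k)\cdot\nu+\frac1{2\pi}\int_\R\big(W|k|^2-1\big)(t\nu)\frac{\mathrm dt}{t^2},\qquad
\mathcal R_\nu(k,\tilde k):=\frac1{2\pi}\int_\R\frac{|Wk-\tilde k|^2}{W}(t\nu)\frac{\mathrm dt}{t^2}.
\]
For $k,\tilde k\in\mathcal K$, both quantities are finite and continuous in $\nu$, by dominated convergence.

A \emph{patchwork} is a finite family $(\chi_i,k_i,\tilde k_i)$ with $0\le\chi_i\in\mathcal X$, $\sum\chi_i=1$, and $k_i,\tilde k_i\in\mathcal K$, such that some closed ball points inward near each $\supp\chi_i$. Given a patchwork, set
\[
v:=\sum_ik_i(hD)(\chi_iu),\qquad\tilde v:=\sum_i\tilde k_i(hD)(\chi_i\varrho).
\]
Let $x_n$ and $e_n$ be the restrictions to $\mathcal G_n$ of $v$ and of $(P(D)-M)v-\tilde v$. We also write $k_y:=\sum\chi_i(y)k_i$ and $\tilde k_y:=\sum\chi_i(y)\tilde k_i$.

\begin{lemma}\label{lm:trial}
The integral $A:=\int\dot\psi|\hat u|^2\dx$ is finite. For every patchwork, along the chosen subsequence, $\|x_n\|\to1$ and
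\begin{align}
n\int_I(P-M)|\hat x_n|^2\dx&\to A+\int\mathcal E_\nu(k_y)\dd m+\sum_{q\ne0}\e^{2\pi\i q\cdot\tau}\int\phi(\theta)a_y(\theta)\overline{a_y(\theta+2\pi q)}\dd\mu_q,\label{eq:ray}\\
n\int_I|\hat e_n|^2P^{-1}\dx&\to\int\mathcal R_\nu(k_y,\tilde k_y)\dd m+\sum_{q\ne0}\e^{2\pi\i q\cdot\tau}\int b_y(\theta)\overline{b_y(\theta+2\pi q)}\dd\mu_q,\label{eq:res}
\end{align}
where $a_y:=k_y/(\zeta|\theta|)$ and $b_y:=(Wk_y-\tilde k_y)/(\zeta\sqrt W)$. The integrands in the two series are bounded by $C\langle q\rangle^{-d-1}$.
\end{lemma}

\begin{proof}
Put $u_i:=\chi_iu$. Apply \eqref{eq:poisson} with $B=P-M$ and substitute $\hat u_i=h^{1/2}\hat V_{\chi_i}/(\zeta\sqrt p)$. After multiplication by $n$, the term with index $q\ne0$ is a sum over $i,j$ of integrals \eqref{eq:wig} with
\[
b_n=\frac{P(\xi)-M}{\sqrt{p(\xi)p(\xi+2\pi nq)}}\cdot\frac{k_i(\theta)\overline{k_j(\theta+2\pi q)}}{\zeta(\theta)\zeta(\theta+2\pi q)}.
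\]
The first factor is bounded, by (P1) and the periodicity of $P$, and its limit is given by (P3). The second is $O(\langle q\rangle^{-d-1})$ by \eqref{eq:k}. This gives the series in \eqref{eq:ray}. The same bound with $B=1$ shows that $\|x_n\|^2=\|v\|^2+O(h)\to1$.

Let $w:=v-u=\sum(k_i(hD)-1)u_i$. Since $\langle\varrho,u\rangle=0$, the term $q=0$ equals
\[
\int_I(\psi_n-\psi)|\hat v|^2\dx+\int\big(P-p-1_I(\psi_n-\psi)\big)|\hat v|^2\dx+\int(p-M)|\hat w|^2\dx+2\langle\varrho,w\rangle.
\]
We multiply by $n$ and take the four summands in turn. By \eqref{eq:tail}, $p\log(2+|\xi|)|\hat u_i|^2$ is integrable. So (P2) and dominated convergence show that $A$ is finite and that the first summand tends to $A$. By (P1)--(P3), \eqref{eq:wig}, and \eqref{eq:mu}, the second and third together tend to
\[
\int\frac1{2\pi}\int_\R\big((W-1)|k_y|^2+|k_y-1|^2\big)(t\nu)\frac{\mathrm dt}{t^2}\dd m.
\]
For the fourth, write $z(k_i)=z'-z''$, where $z'$ and $z''$ point inward near $\supp\chi_i$. This is possible because the inward vectors contain an open cone. For small $h$, $\varrho$ annihilates $S_{hz'}u_i$ and $S_{hz''}u_i$. Hence, in $\langle\varrho,(k_i(hD)-1)u_i\rangle$, we may replace $k_i-1$ by
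\[
k_i-1-\e^{\i z'\cdot\theta}+\e^{\i z''\cdot\theta}=O(\zeta^2).
\]
By \eqref{eq:wig}, \eqref{eq:mu}, and \eqref{eq:abs}, the fourth summand therefore tends to
\[
\int\Big\{z(k_y)\cdot\nu+\frac1{2\pi}\int_\R2\operatorname{Re}(k_y-1)(t\nu)\frac{\mathrm dt}{t^2}\Big\}\dd m.
\]
Adding the limits proves \eqref{eq:ray}.

By \eqref{eq:loc}, the transform of $(P(D)-M)v-\tilde v$ is $J_0+J_1$, where
\[
J_0:=\sum_i(Pk_i-p\tilde k_i)\hat u_i,\qquad J_1:=\sum_i\big(M(\tilde k_i-k_i)\hat u_i+\tilde k_i\hat G_{\chi_i}\big).
\]
On each cell $I+2\pi nq$ we have
\[
\frac{|J_1|}{\sqrt P}\le Ch\langle q\rangle^{-d-1}\frac{\langle\xi\rangle}{\sqrt p}\sum_i\big(|\hat u_i|+|\hat G_{\chi_i}|\big).
\]
For $q=0$ this follows from $\sum_iG_{\chi_i}=0$ and $k_i(0)=\tilde k_i(0)=1$. For $q\ne0$ it follows from \eqref{eq:k} and (P1). By \eqref{eq:comm} and the triangle inequality over the cells, $J_1$ contributes $O(h)$ to the norm of $\hat e_n/\sqrt P$ in $L^2(I)$, which is negligible.

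Finally, $J_0/\sqrt P=h^{1/2}\sum_ib_{i,n}\hat V_{\chi_i}$ with $b_{i,n}:=(Pk_i-p\tilde k_i)/(\zeta\sqrt{Pp})$. On $I$ these functions are uniformly bounded, since $|P-p|\le C|\theta|p$ by (P2). Outside $I$ they are $O([\theta]\langle\theta\rangle^{-N})$ by \eqref{eq:k} and (P1). Together with (P3), this shows that $b_{i,n}\to(Wk_i-\tilde k_i)/(\zeta\sqrt W)$ locally uniformly for $\theta\ne0$, and that the limit is continuous there. Now \eqref{eq:poisson} with $B=1/P$, \eqref{eq:wig}, and \eqref{eq:mu} give \eqref{eq:res}.
\end{proof}

The last lemma solves the extremal problem attached to a half-space. It is a variant of Szeg\H o's infimum theorem. Put
\[
\mathcal D_\nu(k,\tilde k):=\mathcal E_\nu(k)+\gamma(\nu)+\mathcal R_\nu(k,\tilde k),
\]
which is convex in $(k,\tilde k)$ and continuous in $\nu$.

\begin{lemma}\label{lm:cell}
Let $|\nu|=1$. If $k=\hat K\in\mathcal K$ and $\supp K\subset\{z\cdot\nu\ge0\}$, then $\mathcal E_\nu(k)+\gamma(\nu)\ge0$. For every $\eta>0$ there are $k,\tilde k\in\mathcal K$, with kernels supported in $\{z\cdot\nu>0\}$ and $\{z\cdot\nu<0\}$ respectively, such that $\mathcal D_\nu(k,\tilde k)<\eta$.
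\end{lemma}

\begin{proof}
Let $g\in H^\infty$ be real on the imaginary axis, with $(|g|^2-1)/t^2$ integrable on $\R$. The Poisson formula gives
\[
\frac1{2\pi}\int\frac{|g-1|^2}{t^2+r^2}\dd t=\frac1{2\pi}\int\frac{|g|^2-1}{t^2+r^2}\dd t+\frac{1-g(\i r)}r.
\]
Consequently, whenever the limit on the right exists,
\begin{equation}\label{eq:id}
\frac1{2\pi}\int\frac{|g-1|^2}{t^2}\dd t=\frac1{2\pi}\int\frac{|g|^2-1}{t^2}\dd t+\lim_{r\downarrow0}\frac{1-g(\i r)}r.
\end{equation}
Let $E$ be the outer function with $|E(t)|^2=W(t\nu)$ that is positive on the imaginary axis. Then
\[
\log E(\i r)=\frac r{2\pi}\int\frac{\log W(t\nu)}{t^2+r^2}\dd t=-r\gamma(\nu)+o(r).
\]
If $K$ is supported in $\{z\cdot\nu\ge0\}$, then $k(t\nu)\in H^\infty$ and $k(\i r\nu)=1-rz(k)\cdot\nu+O(r^2)$. So \eqref{eq:id} gives
\begin{equation}\label{eq:E}
\mathcal E_\nu(k)+\gamma(\nu)=\frac1{2\pi}\int|E(t)k(t\nu)-1|^2\frac{\mathrm dt}{t^2}\ge0.
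\end{equation}

Let $k_\square$ be the transform of the indicator of a unit coordinate cube that has a vertex at $0$ and lies in $\{z\cdot\nu\ge0\}$. It vanishes on $2\pi\Z^d\setminus\{0\}$. Looking at the largest coordinate of $\theta$, we see that $|k_\square|\le C[\theta]/|\theta|\le C\sqrt W$. Moreover,
\[
k_\square(t\nu)=\prod_{\nu_i\ne0}\frac{\e^{\i|\nu_i|t}-1}{\i|\nu_i|t}
\]
is outer. Thus $g:=k_\square(t\nu)^2E(t)^{\pm1}$ is bounded and outer for either sign. By \eqref{eq:id}, $(g-1)/t$ is in $L^2$, hence in $H^2$.

Since $gH^2$ is dense in $H^2$, there is $\varphi\in C_c^\infty(0,\infty)$ for which
\[
\frac{g\,(1-\i t\hat\varphi)-1}{\i t}=\frac{g-1}{\i t}-g\hat\varphi
\]
is as small in $L^2$ as we wish. We may take $\varphi$ real, because $g(-t)=\overline{g(t)}$. Let $K_1\in C_c^\infty(\{z\cdot\nu>0\})$ be real with integral one, and set
\[
k^\pm(\theta):=k_\square(\theta)^2\big(1-\i(\theta\cdot\nu)\hat\varphi(\theta\cdot\nu)\big)\hat K_1(\epsilon\theta).
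\]
Then $k^\pm\in\mathcal K$, with kernel supported in $\{z\cdot\nu>0\}$. The $L^2$ norm of $(\hat K_1(\epsilon t\nu)-1)/t$ is $O(\epsilon^{1/2})$. So, for small $\epsilon$, the functions $(E^{\pm1}k^\pm(t\nu)-1)/t$ are also as small in $L^2$ as we wish.

Take $k:=k^+$ and $\tilde k:=\overline{k^-}$. On the line $\theta=t\nu$ we have $|Wk-\tilde k|/\sqrt W=|Ek^+-\overline{k^-/E}|$. Together with \eqref{eq:E}, this proves the lemma.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^d$, $d\ge1$, be bounded, open, and convex, and let $\T_n$ be as in Section~\ref{sec:pre}, with arbitrary grid offsets $\tau_n$. Fix $\ell$ such that $\Lambda_\ell$ is simple, which is always the case for $\ell=1$. Let $u$ be a real normalized eigenfunction, let $m$ be the measure defined by \eqref{eq:poh}, and let $\gamma$ be as in \eqref{eq:gamma}. Then, as $n\to\infty$,
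\[
n\lambda_\ell(\T_n)=\Lambda_\ell+\frac1n\bigg\{A-\int_{\partial\Omega}\gamma(\nu)\dd m+\sum_\Phi\sigma_{\Phi,n}\,m(\Phi)\bigg\}+o\Big(\frac1n\Big),
\]
where $A=\frac12\int\big(c(2)\omega_2-c(1)\omega_1\big)|\hat u|^2\dx$ and the sum runs over the rational facets of $\Omega$.
\end{theorem}

\begin{proof}
It suffices to show that every subsequence has a further one along which the formula holds. So we may assume that \eqref{eq:wig} holds and that $\sigma_{\Phi,n}\to\sigma_\Phi$ for every rational facet. Fix $0<\eta<1$.

\emph{Step 1: an almost optimal patchwork.} Call a patchwork \emph{inward} if $\supp K_i$ and $-\supp\tilde K_i$ point inward near $\supp\chi_i$, for each $i$. In that case, for small $h$, each summand of $v$ vanishes outside $\Omega$ and each summand of $\tilde v$ vanishes in $\Omega$.

An inward patchwork exists. Indeed, near any point $y$ we can translate a fixed kernel $K$, with $\hat K\in\mathcal K$, into the cone $C_y$, and take $\tilde K(z)=K(-z)$. We then cover $\overline\Omega$ by finitely many such neighborhoods and add its complement. Fix this patchwork independently of $\eta$, and let $C_1\ge1$ bound $\mathcal D_\nu(k_i,\tilde k_i)$ for all its members and all $\nu$.

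Choose a compact set $Q$ of regular points with $m(\partial\Omega\setminus Q)<\eta$. For $y_0\in Q$, take the pair given by Lemma~\ref{lm:cell} for $\nu(y_0)$. On a small neighborhood of $y_0$, the sets $\supp K$ and $-\supp\tilde K$ point inward, and $\mathcal D_{\nu(y)}<\eta$ at all regular points $y$. Cover $Q$ by finitely many such neighborhoods. Take subordinate nonnegative cutoffs whose sum $\chi_*$ is at most one and equals one on $Q$. Complete them with the fixed patchwork, its cutoffs being multiplied by $1-\chi_*$. The result is an inward patchwork $(\chi_i,k_i,\tilde k_i)$. By the convexity of $\mathcal D_\nu$ and the first part of Lemma~\ref{lm:cell},
\begin{equation}\label{eq:opt}
\int|\mathcal E_\nu(k_y)+\gamma(\nu)|\dd m+\int\mathcal R_\nu(k_y,\tilde k_y)\dd m\le C_2\eta,\qquad C_2:=m(\partial\Omega)+C_1.
\end{equation}

\emph{Step 2: sliding the rational facets.} The series in \eqref{eq:ray} and \eqref{eq:res} live on the rational facets, and we remove them by averaging. For finitely many rational facets, choose $\vartheta_\Phi\in C_c^\infty$ with $0\le\vartheta_\Phi\le1$ and disjoint supports, such that $\Omega$ coincides near $\supp\vartheta_\Phi$ with the half-space determined by $\Phi$. Let $Z$ be the set of points of all rational facets at which no $\vartheta_\Phi$ equals one. Since $m$ is finite and $m\ll\mathcal H$, we can make $m(Z)$ arbitrarily small.

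For each chosen facet, take a number $t_\Phi$ with $|t_\Phi-\sigma_\Phi|<1/(2|q_\Phi|)$. Put $\vartheta_0:=1-\sum\vartheta_\Phi$ and form the patchwork with members
\[
(\chi_i\vartheta_0,\ k_i,\ \tilde k_i)\qquad\text{and}\qquad\big(\chi_i\vartheta_\Phi,\ \e^{\i t_\Phi\nu_\Phi\cdot\theta}k_i,\ \e^{\i t_\Phi\nu_\Phi\cdot\theta}\tilde k_i\big).
\]
We claim that, for large $n$, its function $v$ vanishes on $\mathcal G_n\setminus\Omega$ and its function $\tilde v$ vanishes on $\mathcal G_n\cap\Omega$.

Only a member of the second kind whose cutoff has support meeting $\Phi$ needs checking. For such a member, $K_i$ is supported in $\{z\cdot\nu_\Phi>0\}$ and $\tilde K_i$ in $\{z\cdot\nu_\Phi<0\}$. Translate the hyperplane of $\Phi$ by $ht_\Phi\nu_\Phi$. The corresponding summand of $v$ is supported on the inner side of the new hyperplane, and that of $\tilde v$ on its outer side. Both are supported within $O(h)$ of $\supp\vartheta_\Phi$. By the definition of $\sigma_{\Phi,n}$, for large $n$ the new hyperplane lies strictly between the last grid plane outside $\Omega$ and the first one inside. This proves the claim.

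The operator $P(D)$ is a combination of grid translations, so it commutes with restriction to the grid. Theorem~\ref{th:red} therefore applies to $x_n$ and $e_n$. Let $L_1(t)$ and $L_2(t)$ be the right sides of \eqref{eq:ray} and \eqref{eq:res} for the new patchwork, where $t=(t_\Phi)$. We conclude that $n(n\lambda_\ell(\T_n)-\Lambda_\ell)$ is bounded, and that each of its limit points $\beta$ satisfies
\begin{equation}\label{eq:beta}
|\beta-L_1(t)|\le C_0L_2(t)\qquad\text{for every admissible }t.
\end{equation}

\emph{Step 3: averaging.} In the new patchwork, both $k_y$ and $\tilde k_y$ are multiplied by
\[
\vartheta_0(y)+\sum_\Phi\vartheta_\Phi(y)\e^{\i t_\Phi\nu_\Phi\cdot\theta}.
\]
We split the integrals in $L_1$ and $L_2$ according to the position of $y\in\partial\Omega$.

Outside the rational facets the factor is one, and the measures $\mu_q$, $q\ne0$, vanish by Lemma~\ref{lm:m}.

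Where $\vartheta_\Phi=1$, the factor increases $\mathcal E_\nu$ by $t_\Phi$ and leaves $\mathcal R_\nu$ unchanged. It multiplies the $q$-th integrand of each series by $\e^{-2\pi\i t_\Phi\nu_\Phi\cdot q}$. Only the indices $q=jq_\Phi$, $j\in\Z\setminus\{0\}$, contribute there. For them this exponential has mean zero as $t_\Phi$ runs through its interval, which has length $1/|q_\Phi|$. The mean of $t_\Phi$ itself is $\sigma_\Phi$.

On $Z$, since $|t_\Phi|\le1$, the factor has modulus at most one and is $1$-Lipschitz, and its squared modulus is at least $1-|\theta|^2$. By Lemmas~\ref{lm:m} and \ref{lm:trial}, the contribution of $Z$ to $L_1$ and $L_2$ is at most $C_3m(Z)$ in absolute value, where $C_3$ depends only on the patchwork of Step~1. The facet cutoffs are chosen after that patchwork, so this contribution can be made as small as we wish.

Averaging \eqref{eq:beta} over $t$, letting $m(Z)\to0$, and using \eqref{eq:opt}, we obtain
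\[
\bigg|\beta-A+\int\gamma(\nu)\dd m-\sum_\Phi\sigma_\Phi m(\Phi)\bigg|\le(1+C_0)C_2\eta.
\]
The constants $C_0$ and $C_2$ do not depend on $\eta$, so the left side is zero. Since $\sum\sigma_{\Phi,n}m(\Phi)\to\sum\sigma_\Phi m(\Phi)$ by dominated convergence, the theorem follows.
\end{proof}

\begin{corollary}\label{co:cond}
For the matrices of Section~\ref{sec:pre},
\[
\frac{\lambda_{\max}(\T_n)}{\lambda_{\min}(\T_n)}=\frac{c(2)\max\phi}{\Lambda_1}\cdot\frac{n^2}{\log n}\,(1+o(1)),
\]
where $\max\phi=d\pi^2$ for the power symbols and $\max\phi=4d$ for centered differences.
\end{corollary}

\begin{proof}
By (P3), $n\T_n/\Pi_n$ differs by $o(1)$ in norm from the matrix generated by $\phi$ on the same index set. The largest eigenvalue of the latter is at most $\max\phi$. It tends to this value by Szeg\H o's distribution theorem, because the index set contains cubes of growing size. It remains to apply Theorem~\ref{th:red}.
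\end{proof}

\section{Examples and numerical data}\label{sec:num}

In symmetric situations the measure $m$ can be eliminated. If $\chi(y)=y_i-y_{0,i}$ near $\overline\Omega$, then $G_\chi=\i(\partial_i\psi)(D)u$ near $\overline\Omega$. Taking the $i$-th component of \eqref{eq:poh} and summing over $i$, we find
\begin{equation}\label{eq:B}
\int_{\partial\Omega}(y_0-y)\cdot\nu\dd m=B:=\int\Big(\int_1^2\alpha\,c(\alpha)\omega_\alpha\dd\alpha\Big)|\hat u|^2\dx.
\end{equation}

Let first $\Omega$ be a ball of radius $R$, with $d\ge2$ and $\omega_\alpha=|\xi|^\alpha$. There are no facets. For $\ell=1$ the measure $m$ is rotation invariant, and its mass is $B/R$ by \eqref{eq:B}. If $\bar\gamma$ is the mean of $\gamma$ over the unit sphere, then, for every position of the grid,
\[
n\lambda_{\min}(\T_n)=\Lambda_1+\frac{A-\bar\gamma B/R}{n}+o\Big(\frac1n\Big).
\]

Let next $\Omega=(0,1)^d$ and $\tau_n=(\frac12,\dots,\frac12)$, so that $\T_n$ is the $d$-level Toeplitz matrix of order $n^d$ generated by $F_n$. All the $\sigma_{\Phi,n}$ vanish, $\gamma$ takes the same value $\gamma_0$ on all facets, and $m(\partial\Omega)=2B$. Hence
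\begin{equation}\label{eq:cube}
n\lambda_{\min}(\T_n)=\Lambda_1+\frac{A-2\gamma_0B}{n}+o\Big(\frac1n\Big).
\end{equation}
For centered differences, $E(t)=(\e^{\i t}-1)/(\i t)$ and so $\gamma_0=\frac12$. For the power symbols,
\[
\gamma_0=\frac2\pi\int_\pi^\infty\log\frac{t}{\dist(t,2\pi\Z)}\,\frac{\mathrm dt}{t^2}\approx0.380.
\]
When $d=1$, all the $\Lambda_\ell$ are simple by \cite[Th.~1.2]{KW}, because $\psi$ is a complete Bernstein function of $\xi^2$ with no meromorphic extension to $\mathbb C\setminus\{0\}$. So in one dimension the analogue of \eqref{eq:cube} holds for every fixed index.

We finally return to $T_n(\hat F_n)$. Jensen's inequality with the trial function $\sin\pi y$ gives
\[
\Lambda_1<\int_1^2\pi^\alpha\dd\alpha=\frac{\pi(\pi-1)}{\log\pi}\approx5.877.
\]
Thus the constant proposed heuristically in \cite[Sec.~4]{BGMS} is a strict upper bound for the limit. For comparison, \eqref{eq:old} gives about $9.97$.

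Table~\ref{tb} reproduces the values computed in \cite[Table~1]{BGMS}. The increments roughly halve when $n$ doubles, as \eqref{eq:cube} predicts, and extrapolation suggests $\Lambda_1\approx5.068$. With this value, Corollary~\ref{co:cond} predicts the limit $0.1973$ for the normalized condition number of \cite{BGMS}, whose last reported value is $0.1976$. The convergence in (P3) is only logarithmic, so these sizes cannot be expected to give the second coefficient accurately. The data are illustrative and are not used in any proof; we report no computations for $d\ge2$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\hline
$n$&64&128&256&512&1024&2048\\ \hline
$n\lambda_{\min}$&5.0392&5.0534&5.0607&5.0644&5.0663&5.0673\\
increment&--&0.0142&0.0073&0.0037&0.0019&0.0010\\ \hline
\end{tabular}
\caption{The scaled minimal eigenvalue of $T_n(\hat F_n)$, taken from \cite{BGMS}, and its increments.}\label{tb}
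\end{table}

\section{Conclusions}\label{sec:end}

For $C^1$ weights and for power or centered-difference symbols, we have found the first two terms of the minimal eigenvalue of distributed-order Toeplitz matrices on every bounded convex domain, in every dimension. The second term separates three effects: the quadrature in the order, a displacement of the boundary that depends on its direction, and the position of the rational facets relative to the grid.

Several questions remain. The compactness argument gives no rate for the remainder $o(1/n)$, and we have not treated the splitting of a multiple eigenvalue. For nonconvex domains, a substitute for the half-space bound \eqref{eq:decay} would be needed. It would also be useful to test whether moving the boundary inward by $h\gamma(\nu)$, before selecting the grid points, improves the accuracy of practical FDE solvers.

\begin{thebibliography}{99}\small

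\bibitem{BD} G. Baxter and M.D. Donsker, On the distribution of the supremum functional for processes with stationary independent increments, \emph{Trans. Amer. Math. Soc.} 85 (1957), 73--87.

\bibitem{BGMS} M. Bogoya, S.M. Grudsky, M. Mazza, and S. Serra-Capizzano, On the extreme eigenvalues and asymptotic conditioning of a class of Toeplitz matrix-sequences arising from fractional problems, arXiv:2112.02685 (2021).

\bibitem{BGST} M. Bogoya, S.M. Grudsky, S. Serra-Capizzano, and C. Tablino-Possio, Fine spectral estimates with applications to the optimally fast solution of large FDE linear systems, arXiv:2112.02681 (2021).

\bibitem{BN} J.P. Borthagaray and R.H. Nochetto, Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains, \emph{J. Funct. Anal.} 284 (2023), 109829.

\bibitem{FL} W. Fan and F. Liu, A numerical method for solving the two-dimensional distributed order space-fractional diffusion equation on an irregular convex domain, \emph{Appl. Math. Lett.} 77 (2018), 114--121.

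\bibitem{Ga} J.B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{GMMP} P. G\'erard, P.A. Markowich, N.J. Mauser, and F. Poupaud, Homogenization limits and Wigner transforms, \emph{Comm. Pure Appl. Math.} 50 (1997), 323--379.

\bibitem{KMS} M. Kac, W.L. Murdock, and G. Szeg\H o, On the eigenvalues of certain Hermitian forms, \emph{J. Rational Mech. Anal.} 2 (1953), 767--800.

\bibitem{Ka} T. Kato, On the upper and lower bounds of eigenvalues, \emph{J. Phys. Soc. Japan} 4 (1949), 334--339.

\bibitem{Ke} T. Kennedy, The first order correction to the exit distribution for some random walks, \emph{J. Stat. Phys.} 164 (2016), 174--189.

\bibitem{KW} M. Kwa\'snicki and J. Wszo\l a, Dirichlet--Neumann bracketing for nonlocal operators, arXiv:2609.24892 (2026).

\bibitem{MMS} S.N. Majumdar, P. Mounaix, and G. Schehr, Survival probability of random walks and L\'evy flights on a semi-infinite line, arXiv:1704.05940 (2017).

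\bibitem{MSU} M. Mazza, S. Serra-Capizzano, and M. Usman, Symbol-based preconditioning for Riesz distributed-order space-fractional diffusion equations, \emph{Electron. Trans. Numer. Anal.} 54 (2021), 499--513.

\bibitem{MV} S. Moskow and M. Vogelius, First-order corrections to the homogenised eigenvalues of a periodic composite medium. A convergence proof, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 127 (1997), 1263--1299.

\bibitem{Pa} S.V. Parter, On the extreme eigenvalues of Toeplitz matrices, \emph{Trans. Amer. Math. Soc.} 100 (1961), 263--276.

\bibitem{RS} X. Ros-Oton and J. Serra, The Pohozaev identity for the fractional Laplacian, \emph{Arch. Ration. Mech. Anal.} 213 (2014), 587--628.

\bibitem{Sa} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains, \emph{J. Funct. Anal.} 152 (1998), 176--201.

\bibitem{Wi58} H. Widom, On the eigenvalues of certain Hermitian operators, \emph{Trans. Amer. Math. Soc.} 88 (1958), 491--522.

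\bibitem{Wi63} H. Widom, Extreme eigenvalues of $N$-dimensional convolution operators, \emph{Trans. Amer. Math. Soc.} 106 (1963), 391--414.

\bibitem{Ws} J. Wszo\l a, Eigenvalues of Hermitian Toeplitz matrices with Fisher--Hartwig symbols, arXiv:2610.01498 (2026).

\bibitem{ZRK} A. Zoia, A. Rosso, and M. Kardar, Fractional Laplacian in bounded domains, \emph{Phys. Rev. E} 76 (2007), 021116.

\end{thebibliography}

\end{document}
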